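# A SHORT CONVERGENCE PROOF FOR OPTIMIZATION BASED DOMAIN DECOMPOSITION ALGORITHMS WITH TWO SUBDOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Poisson equation on two nonoverlapping subdomains, Du proved that an alternating least squares algorithm, and alternating and parallel algorithms of Robin type, converge for every positive value of their parameter. His proofs assume that the errors have square integrable fluxes on the interface. We obtain each result from one telescoping estimate, without operator products, weak limits, or compactness. The parallel algorithm is taken in the form that Du analyzes, which corrects a misprinted coefficient. A separate interpolation step then removes the assumption on the fluxes.

**Key words.** domain decomposition, least squares, Robin condition, Cauchy data, energy estimate

**AMS subject classifications.** 65N55, 65N30, 65K10

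## 1. Introduction

Nonoverlapping domain decomposition methods may be designed by minimizing the mismatch between subdomain solutions on their common boundary. Du [4] developed this approach for the model problem

$$-\Delta u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega, \tag{1.1}$$

with $f\in L^2(\Omega)$. The bounded Lipschitz domain $\Omega$ is divided by a Lipschitz interface $\Gamma_0$ into two Lipschitz subdomains $\Omega_1,\Omega_2$, with outward normals $n_1,n_2$. Each set $\Gamma_i=\partial\Omega_i\cap\partial\Omega$ has positive surface measure.

The main result of [4] is the convergence in $H^1(\Omega_i)$, for every weight $\delta>0$, of two algorithms introduced there: an alternating least squares algorithm [4, Corollary 3.7] and a parallel Robin algorithm [4, Theorem 5.1]. The alternating Robin algorithm of Lions [10] is also treated [4, Corollary 3.5]. For the first algorithm, the proof expands a product of unbounded, noncommuting operators. For the second, it uses an identity between $2\times2$ operator matrices. Both proofs estimate sums of successive errors, then their differences, and finish with a compact embedding. Both assume that the fluxes of the errors lie in $L^2(\Gamma_0)$.

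We keep the trace $\lambda$ and the flux $g$ of the error together as one vector. By Green's formula, the quadratic form $\int_{\Gamma_0}\lambda g$ equals the Dirichlet energy on data coming from $\Omega_1$, and minus the energy on data coming from $\Omega_2$. Thus bounded data from opposite sides can be close to each other only if both energies are small. With the Pythagorean theorem, this settles the least squares algorithm, for which we know no earlier proof other than Du's. For the parallel algorithm, we square the two Robin conditions and add them.

Squaring a Robin condition is the energy method of Lions [10] and Després [3], and section 3.3 is their argument. The same device underlies the theory of damped Robin iterations through scattering and exchange operators [2, 13]. It also underlies the treatment of Robin iterations as splitting or augmented Lagrangian methods [1, 5, 6, 11]. Our proof needs none of these reformulations. The least squares algorithm turns out to be a method of alternating projections, a viewpoint applied to a different iteration in [7], but we do not need von Neumann's convergence theorem [12].

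Section 2 describes the subdomain problems. Sections 3 and 4 contain the complete proofs of Du's results under his regularity assumption. Section 5 goes beyond those proofs by removing the assumption, and section 6 comments on finite elements.

## 2. Formulation of the subdomain problems

Let $V=H_{00}^{1/2}(\Gamma_0)$ and $H=L^2(\Gamma_0)$, so that $V\subset H\subset V'$ with dense, continuous inclusions. We write $\|\cdot\|$ for the norm of $H$, and $(\cdot,\cdot)$ for both its inner product and the duality pairing. The symbol $\asymp$ denotes two-sided bounds with constants depending only on the subdomains and $\delta$.

For $x\in V$, let $w_i$ be harmonic in $\Omega_i$, equal to $x$ on $\Gamma_0$, and zero on $\Gamma_i$. The Steklov–Poincaré operator $S_i:V\to V'$ is given by $S_ix=\partial w_i/\partial n_i$. We use only the following standard facts [15]: $S_i$ is symmetric, and

$$(S_ix,x)=\int_{\Omega_i}|\nabla w_i|^2\asymp\|w_i\|_{H^1(\Omega_i)}^2\asymp\|x\|_V^2. \tag{2.1}$$

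Hence $R_i=S_i^{-1}:V'\to V$ is bounded, and $(g,R_ig)\asymp\|g\|_{V'}^2$. On $H$, the operator $R_i$ is bounded, self-adjoint, and nonnegative.

From now on we subtract the exact solution, so all quantities are errors. Interface data are pairs $z=(\lambda,g)\in H\times V'$, where $\lambda$ is a trace and $g$ is a flux in the direction $n_1$. With $\sigma_1=1$ and $\sigma_2=-1$, the Cauchy data of the errors in $\Omega_i$ form the space

$$L_i=\{(x,\sigma_iS_ix):x\in V\}.$$

Given $z$, a subdomain step of [4] minimizes $\delta\|x-\lambda\|_X^2+\|S_ix-\sigma_ig\|_Y^2$ over $x$. Here $V$ and $V'$ carry the norms defined by $S_i$ and $R_i$. The Euler–Lagrange equation has the form

$$S_ix-\sigma_ig=M_i(\lambda-x), \tag{2.2}$$

and our main concern is with two cases.

- **Robin:** $(X,Y)=(H,V')$ or $(V,H)$, which gives $M_i=\delta I$.
- **Least squares:** $X=Y=H$. Here we rename the arbitrary positive weight $\delta^2$, which gives $M_i=\delta^2R_i$.

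In both cases the Lax–Milgram lemma gives a unique solution of (2.2), and

$$\|x\|_V\le C\big(\|\lambda\|+\|g\|_{V'}\big). \tag{2.3}$$

We denote the result of the step by $\Pi_iz=(x,\sigma_iS_ix)\in L_i$. The linear map $\Pi_i$ fixes every point of $L_i$, and (2.2) says that

$$z-\Pi_iz=(a,-\sigma_iM_ia),\qquad a=\lambda-x. \tag{2.4}$$

In particular, $\Pi_i$ maps $W=H\times H$ into itself. In Theorems 3.2 and 4.1 we assume only that the starting data lie in $W$. This follows from the regularity assumptions in [4, sections 3.5, 3.7, and 5.4].

## 3. Alternating algorithms

### 3.1. The iteration

The sequential method, whose error equations are [4, (3.9)], reads as follows.

> **Alternating algorithm.** Given $z^0\in L_1$, for $n=0,2,4,\dots$
>
> *Step 1.* Set $z^{n+1}=\Pi_2z^n$.
>
> *Step 2.* Set $z^{n+2}=\Pi_1z^{n+1}$.

Let $E_n$ be the Dirichlet energy of the $n$th error in its subdomain. By (2.1), convergence in $H^1$ means that $E_n\to0$.

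### 3.2. Energy and orthogonality properties

For $z=(\lambda,g)\in W$, put

$$\|z\|_\delta^2=\delta^2\|\lambda\|^2+\|g\|^2,\qquad q(z)=\int_{\Gamma_0}\lambda g .$$

By (2.1), $\sigma_iq(z)$ is the Dirichlet energy when $z\in L_i\cap W$. For any $z'=(\lambda',g')\in W$ we have

$$2\big(q(z)-q(z')\big)=(\lambda+\lambda',g-g')+(\lambda-\lambda',g+g'),$$

so the Cauchy–Schwarz inequality gives

$$2\delta\,|q(z)-q(z')|\le\|z+z'\|_\delta\,\|z-z'\|_\delta. \tag{3.1}$$

**LEMMA 3.1.** *Let $z\in W$. In the Robin case,*

$$\|\Pi_iz\|_\delta^2+2\delta\sigma_iq(\Pi_iz)=\|z\|_\delta^2+2\delta\sigma_iq(z). \tag{3.2}$$

*In the least squares case, $z-\Pi_iz$ is orthogonal to $L_i\cap W$ in $(W,\|\cdot\|_\delta)$.*

*Proof.* In the Robin case, (2.2) reads $\delta x+S_ix=\delta\lambda+\sigma_ig$. Taking squared norms gives (3.2). In the least squares case, the inner product of (2.4) with $(y,\sigma_iS_iy)\in W$ is $\delta^2(a,y)-\delta^2(R_ia,S_iy)=0$. $\square$

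### 3.3. The Robin case

Let $z^0\in L_1\cap W$. Since $E_n=(-1)^nq(z^n)$, the identity (3.2) becomes

$$2\delta(E_n+E_{n+1})=\|z^n\|_\delta^2-\|z^{n+1}\|_\delta^2. \tag{3.3}$$

### 3.4. The least squares case

Again let $z^0\in L_1\cap W$. By Lemma 3.1 and the Pythagorean theorem,

$$\|z^n-z^{n+1}\|_\delta^2=\|z^n\|_\delta^2-\|z^{n+1}\|_\delta^2 .$$

In particular, $\|z^n\|_\delta\le\|z^0\|_\delta$. The sign of $q(z^n)$ alternates, so $E_n+E_{n+1}=|q(z^n)-q(z^{n+1})|$. Therefore (3.1) yields

$$\delta^2(E_n+E_{n+1})^2\le\|z^0\|_\delta^2\,\big(\|z^n\|_\delta^2-\|z^{n+1}\|_\delta^2\big). \tag{3.4}$$

Summing (3.3) and (3.4) over $n$ proves the following form of [4, Corollaries 3.5 and 3.7].

**THEOREM 3.2.** *Let $\delta>0$ and $z^0\in L_1\cap W$. The alternating algorithm converges to the solution of (1.1) in $H^1(\Omega_i)$, $i=1,2$, and*

$$\sum_{n\ge0}E_n\le\frac{\|z^0\|_\delta^2}{2\delta}\quad\text{(Robin)},\qquad \sum_{n\ge0}E_n^2\le\frac{\|z^0\|_\delta^4}{\delta^2}\quad\text{(least squares)}.\qquad\square$$

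### 3.5. Two cases with a geometric rate

For completeness we include [4, Corollaries 3.3 and 3.4], which hold for every $z^0\in L_1$ and are not used below.

Let $M_i=\delta Q$, where $Q:V\to V'$ is symmetric, bounded, and coercive. Squaring $\delta Qx+S_ix=\delta Q\lambda+\sigma_ig$ in the norm defined by $Q^{-1}$ gives (3.3) again, now with $\|z\|_\delta^2=\delta^2(Q\lambda,\lambda)+(g,Q^{-1}g)$. For this norm, (2.1) implies $E_n\ge c\|z^n\|_\delta^2$ with some $c>0$. Hence $\|z^{n+1}\|_\delta^2\le(1-2\delta c)\|z^n\|_\delta^2$, and the convergence is geometric for every $\delta>0$.

For $M_i=\delta S_i$, we recall Du's argument, which is already short. The operator $T=R_2S_1$ is self-adjoint and positive definite for the inner product $(S_2\cdot,\cdot)$. Two steps multiply the trace by

$$\frac{\delta^2+1-\delta(T+T^{-1})}{(1+\delta)^2}.$$

The spectrum of $T+T^{-1}$ lies in $[2,r]$, where $r$ is its spectral radius. The displayed operator therefore has norm less than one whenever $\delta+1/\delta>r/2-1$.

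## 4. The parallel algorithm

### 4.1. The iteration

In this section $M_i=\delta I$.

> **Parallel algorithm.** Given $z^0=(\lambda^0,g^0)$, for $n=0,1,2,\dots$
>
> *Step 1.* For $i=1,2$, compute $z_i^n=\Pi_iz^n=(x_i^n,\sigma_iS_ix_i^n)$.
>
> *Step 2.* Set $z^{n+1}=\frac12(z_1^n+z_2^n)$.

By (2.2), Step 2 can be carried out without normal derivatives:

$$\lambda^{n+1}=\tfrac12(x_1^n+x_2^n),\qquad g^{n+1}=g^n-\tfrac{\delta}{2}(x_1^n-x_2^n). \tag{4.1}$$

Up to a shift of the index, this is the iteration of [4, Theorem 5.1]. Its error equation is exactly [4, (5.13)], from which the proof there starts.

*Remark.* The printed formula [4, (5.10)] has $1/(2\delta)$ where (4.1) has $\delta/2$. That coefficient belongs with the Robin parameter $1/\delta$, whereas [4, (5.12)] uses $\delta$. Either consistent choice gives the family of algorithms above.

The correction is necessary. Take $\Omega=(-1,1)\times(0,\pi)$ and $\Gamma_0=\{0\}\times(0,\pi)$, with $\lambda^0=0$ and $g^0=\sin y$. Then $S_ig^0=(\coth1)g^0$. The printed formulas keep $\lambda^n=0$ and multiply $g^n$ at each step by $1-1/(\delta(\delta+\coth1))$. This factor is less than $-1$ for $\delta=1/4$.

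### 4.2. The convergence

Let $z^0\in W$. The total Dirichlet energy of the two errors is $E_n=q(z_1^n)-q(z_2^n)$. When we add (3.2) for $i=1,2$, the terms in $q(z^n)$ cancel:

$$\|z_1^n\|_\delta^2+\|z_2^n\|_\delta^2+2\delta E_n=2\|z^n\|_\delta^2 .$$

Since $z^{n+1}$ is the midpoint of $z_1^n$ and $z_2^n$, the first two terms add up to at least $2\|z^{n+1}\|_\delta^2$. Thus

$$\delta E_n\le\|z^n\|_\delta^2-\|z^{n+1}\|_\delta^2. \tag{4.2}$$

Summing over $n$ proves [4, Theorem 5.1], together with an explicit bound.

**THEOREM 4.1.** *Let $\delta>0$ and $z^0\in W$. The parallel algorithm with the update (4.1) converges to the solution of (1.1) in $H^1(\Omega_i)$, $i=1,2$, and*

$$\sum_{n\ge0}E_n\le\frac{\|z^0\|_\delta^2}{\delta}.\qquad\square$$

## 5. Convergence without the regularity assumption

The flux of an initial error in $H^1$ is in general only an element of $V'$. For the classical Robin condition, the analyses in [3, 4, 5] require fluxes in $H$, while [2, 13] relax this requirement by changing the transmission operator. We now show that the three iterations of Theorems 3.2 and 4.1 converge without it. We have not found this statement in the literature.

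### 5.1. An interpolation inequality

We use a special case of the Heinz inequality [8, 9]. The proof is the familiar spectral radius argument; compare [14].

**LEMMA 5.1.** *Let $A$ and $G$ be bounded operators on a Hilbert space, with $G$ self-adjoint and nonnegative. If $\|Ay\|\le C\|y\|$ and $\|GAy\|\le C\|Gy\|$ for all $y$, then $(GAy,Ay)\le C^2(Gy,y)$ for all $y$.*

*Proof.* Let $F=(G^2+\varepsilon^2I)^{1/2}$ with $\varepsilon>0$. The two hypotheses give $\|FAF^{-1}\|\le C$. The self-adjoint operator $F^{-1/2}A^*FAF^{-1/2}$ is similar to $A^*(FAF^{-1})$. Its norm equals its spectral radius and so is at most $C^2$. Hence $(FAy,Ay)\le C^2(Fy,y)$, and we let $\varepsilon\to0$. $\square$

### 5.2. The interface mismatch

For $z=(\lambda,g)\in W$, define

$$\rho(z)=\|z-\Pi_1z\|_\delta+\|z-\Pi_2z\|_\delta,\qquad \mu=\lambda-R_1g,\qquad K=R_1+R_2 .$$

**LEMMA 5.2.** *In the Robin and least squares cases, $\rho(z)\asymp\|\mu\|+\|Kg\|$. For the iterations of Theorems 3.2 and 4.1, $\rho(z^n)\le C\rho(z^0)$, with $C$ independent of $n$ and $z^0$.*

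*Proof.* Applying $R_i$ to (2.2) gives

$$(I+R_iM_i)a=\lambda-\sigma_iR_ig,\qquad a=\lambda-x .$$

The operator $R_iM_i$ is $\delta R_i$ or $\delta^2R_i^2$, so it is bounded and nonnegative on $H$. Together with (2.4), this gives

$$\|z-\Pi_iz\|_\delta\asymp\|a\|\asymp\|\lambda-\sigma_iR_ig\|.$$

The last vector is $\mu$ for $i=1$ and $\mu+Kg$ for $i=2$, which proves the first claim.

For the alternating algorithms, $\rho(z^n)=\|z^n-z^{n+1}\|_\delta$, and we show that this quantity does not increase. Let $z^n\in L_i$. In the least squares case, $z^{n+2}$ is the point of $L_i\cap W$ nearest to $z^{n+1}$, so it is at least as near as $z^n$. In the Robin case, (2.4) gives

$$z^n-z^{n+1}=(a,\sigma_i\delta a),\qquad z^{n+1}-z^{n+2}=(b,-\sigma_i\delta b)$$

for some $a,b\in H$. The sum of these vectors lies in $L_i$, so

$$0\le\sigma_iq(z^n-z^{n+2})=\delta\big(\|a\|^2-\|b\|^2\big).$$

For the parallel algorithm, the vectors $z^n-\Pi_1z^n$ and $z^n-\Pi_2z^n$ have the forms $(a,-\delta a)$ and $(b,\delta b)$, so they are orthogonal. Their sum is $2(z^n-z^{n+1})$, and hence $\rho(z^n)\asymp\|z^n-z^{n+1}\|_\delta$. The latter does not increase, because the map $z^n\mapsto z^{n+1}$ is linear and has norm at most one by (4.2). $\square$

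### 5.3. The convergence

Use $y=(\mu,g)$ as coordinates. The change from $(\lambda,g)$ to $(\mu,g)$ is an isomorphism both of $W$ and of $H\times V'$.

On $W$, let $A_n$ be the map $y^0\mapsto y^n$. For the alternating algorithms, the condition $z^0\in L_1$ means $\mu^0=0$, and we extend $A_n$ by setting $A_n(\mu,g)=A_n(0,g)$. Let $G(\mu,g)=(\mu,Kg)$.

Since $\|z^n\|_\delta$ does not increase, we have $\|A_ny\|\le C\|y\|$. By Lemma 5.2, we also have $\|GA_ny\|\le C\|Gy\|$. Moreover,

$$(Gy,y)=\|\mu\|^2+(g,Kg)\asymp\|\mu\|^2+\|g\|_{V'}^2 .$$

Lemma 5.1 therefore gives

$$\|z^n\|_{H\times V'}\le C\|z^0\|_{H\times V'}\qquad\text{for all }n. \tag{5.1}$$

Each $\Pi_i$ is continuous on $H\times V'$ by (2.3), so (5.1) extends by density to all $g^0\in V'$.

Given such data and $\varepsilon>0$, start a second iteration with the same $\mu^0$ and with a flux $\tilde g^0\in H$ satisfying $\|g^0-\tilde g^0\|_{V'}\le\varepsilon$. By (5.1) and (2.3), the subdomain traces of the two iterations differ by at most $C\varepsilon$ in $V$, uniformly in $n$. Those of the second iteration tend to zero in $V$ by Theorem 3.2 or 4.1. Since $\varepsilon$ is arbitrary, we arrive at the following result.

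**THEOREM 5.3.** *Let $\delta>0$. The alternating Robin and least squares algorithms converge for every $z^0\in L_1$. The parallel Robin algorithm with the update (4.1) converges for every $z^0\in H\times V'$. In each case the subdomain iterates tend to the solution of (1.1) in $H^1(\Omega_i)$, $i=1,2$.* $\square$

## 6. Discrete algorithms and conclusions

The proofs use only the inclusions $V\subset H\subset V'$ and the symmetry, boundedness, and coercivity of $S_1$ and $S_2$. They therefore apply to a conforming finite element discretization whose mesh resolves $\Gamma_0$. One takes $V=H$ to be the discrete trace space with the $L^2$ inner product, takes $S_i$ to be the discrete Steklov–Poincaré operators, and measures errors from the Galerkin solution.

Theorems 3.2 and 4.1 then give convergence from every starting value. In finite dimensions this forces the iteration matrix to have spectral radius less than one. The convergence is thus geometric, with no assumption of quasi-uniformity, although the rate may depend on the mesh.

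For the continuous Robin and least squares algorithms, we claim no rate beyond the summability bounds, and those bounds require $z^0\in W$. Decompositions into more than two subdomains are not treated here.

## REFERENCES

[1] V. I. AGOSHKOV AND V. I. LEBEDEV, *Variational algorithms of the domain decomposition method*, Soviet J. Numer. Anal. Math. Modelling, 5 (1990), pp. 27–46.

[2] F. COLLINO, S. GHANEMI, AND P. JOLY, *Domain decomposition method for harmonic wave propagation: A general presentation*, Comput. Methods Appl. Mech. Engrg., 184 (2000), pp. 171–211.

[3] B. DESPRÉS, *Méthodes de décomposition de domaine pour les problèmes de propagation d'ondes en régime harmonique*, Ph.D. thesis, Université Paris IX Dauphine, 1991.

[4] Q. DU, *Optimization based nonoverlapping domain decomposition algorithms and their convergence*, SIAM J. Numer. Anal., 39 (2001), pp. 1056–1077.

[5] E. ENGSTRÖM AND E. HANSEN, *An abstract approach to the Robin–Robin method*, arXiv:2408.07392, 2024.

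[6] R. GLOWINSKI AND P. LE TALLEC, *Augmented Lagrangian interpretation of the nonoverlapping Schwarz alternating method*, in Third International Symposium on Domain Decomposition Methods for Partial Differential Equations, SIAM, Philadelphia, 1990, pp. 224–231.

[7] A. GUCHHAIT, A. MUNTEAN, AND M. LIND, *A new convergence proof for an iterative scheme for elliptic Cauchy problems based on alternating orthogonal projections*, arXiv:2610.14600, 2026.

[8] E. HEINZ, *Beiträge zur Störungstheorie der Spektralzerlegung*, Math. Ann., 123 (1951), pp. 415–438.

[9] T. KATO, *A generalization of the Heinz inequality*, Proc. Japan Acad., 37 (1961), pp. 305–308.

[10] P.-L. LIONS, *On the Schwarz alternating method III: A variant for nonoverlapping subdomains*, in Third International Symposium on Domain Decomposition Methods for Partial Differential Equations, SIAM, Philadelphia, 1990, pp. 202–223.

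[11] P.-L. LIONS AND B. MERCIER, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 16 (1979), pp. 964–979.

[12] J. VON NEUMANN, *Functional Operators, Vol. II: The Geometry of Orthogonal Spaces*, Princeton University Press, Princeton, NJ, 1950.

[13] C. PECHSTEIN, *A unified theory of non-overlapping Robin–Schwarz methods: Continuous and discrete, including cross points*, arXiv:2204.03436, 2022.

[14] G. K. PEDERSEN, *Some operator monotone functions*, Proc. Amer. Math. Soc., 36 (1972), pp. 309–310.

[15] A. QUARTERONI AND A. VALLI, *Domain Decomposition Methods for Partial Differential Equations*, Oxford University Press, New York, 1999.
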